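# Exact α-Rank from A Few Wins and Losses with Active Sign Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking agents by α-rank requires the outcomes of all $n^2$ pairings, or of all $n^K$ line-ups in a $K$-player game. Matrix completion lowers this cost when the numerical payoffs have low rank, a property that is usually lost when one records only who wins. This paper assumes instead that the winner is decided by the sign of a hidden low-rank score. For independently drawn agents with well-spread skills, we prove that $n^{1+\gamma}$ adaptively chosen outcomes determine **all $n^K$ outcomes exactly**, for every $\gamma>0$. The result holds for any fixed number of players and any fixed rank $r\ge3$, and covers matrices, CP tensors and almost all Tucker tensors. The algorithm runs in polynomial time and knows neither the skills, nor their distributions, nor the scoring rule. It yields the exact α-rank from almost linearly many noisy matches in games whose payoff matrices may have full rank. The exponent is optimal, and recovering the outcomes by non-adaptive sampling takes $n^{K-o(1)}$ queries.

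## 1. Introduction

α-rank (Omidshafiei et al., 2019) evaluates agents through the invariant distribution of a Markov chain built from their payoffs. It handles intransitive and multi-player games, but its input is a complete payoff table. Du et al. (2021) observed that agents with similar skills obtain similar payoffs. They showed that $O(nr\log n)$ random entries suffice when a two-player payoff matrix has small rank $r$ and is incoherent and well conditioned. With noisy payoffs, their bound on the number of matches per entry is exponential in $n$. They closed by asking about games with three or more players and about active sampling.

Low-dimensional skill does not imply a low-rank table. If $n$ agents are totally ordered and the stronger one always wins, the win–loss matrix has rank at least $n-1$. Six of the twelve real-world games in Table 1 of Du et al. also have full rank. Yet the totally ordered game is easy to evaluate, since sorting recovers every outcome from $O(n\log n)$ matches.

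We ask whether sorting has a counterpart for intransitive and multi-player games. Each agent has an unknown skill vector in $\mathbb R^r$, and the outcome of a match is the sign of an unknown multilinear score. Two features make exact recovery difficult. First, an agent can be located only against opponents whose own positions are unknown. Second, leaving only about $n$ outcomes undecided requires precision about $n^{1-K}$, far below the typical distance between neighboring agents.

Our contributions are as follows.

1. We recover the whole table from $n^{1+\gamma}$ signs in $O(\log n)$ rounds (Theorem 1). The main ingredient is a rigidity theorem: a sparse sample of close contests locates every agent, up to a linear change of coordinates.
2. We obtain the exact α-rank from almost linearly many noisy matches, for two players and for $K$ players (Corollaries 1 and 2).
3. We show that $\Omega(nr\log n)$ queries are necessary. Without adaptivity, or without randomness of the agents, the cost rises to $n^{K-o(1)}$ (Theorem 2).

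## 2. Related work

**Evaluation algorithms.** Rowland et al. (2019) recover the infinite-α chain from $O(\Delta^{-2}\log n)$ matches on every profile, where $\Delta$ is the payoff gap. They also give an adaptive method, ResponseGraphUCB. Rashid et al. (2021) choose matches by information gain, and Yan et al. (2022) use dueling bandits to find top-rated agents. In a general tournament, finding the agents of largest invariant mass requires all $\binom n2$ comparisons in the worst case (Maiti & Dey, 2016).

**Ranking and low rank.** Rajkumar & Agarwal (2016) and Lee & Chen (2025) study winning probabilities that have low rank after a known link function. Rajkumar et al. (2022) study which tournaments have low-rank sign representations. Krishnamurthy & Singh (2013) complete tensors adaptively from numerical entries. For binary observations, Srebro et al. (2004), Davenport et al. (2014) and Ghadermarzy et al. (2019) bound average errors under random sampling. Such bounds do not give exact recovery from a small fraction of the table.

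**Active learning from comparisons.** Jamieson & Nowak (2011a) rank objects with few queries when their embedding is known. For the related problem of learning an unknown embedding from distance comparisons, Jamieson & Nowak (2011b) conjecture that $O(rn\log n)$ adaptive queries suffice, and Arias-Castro (2017) gives convergence rates. We know of no earlier near-linear bound for exact recovery of sign patterns of rank at least three with all factors unknown.

We borrow two ideas. Querying in shrinking bands comes from margin-based active learning (Balcan et al., 2007). Turning one-sided constraints into equations by a positive equilibrium weighting comes from tensegrity theory (Roth & Whiteley, 1981).

## 3. Methodology

### 3.1. Preliminaries

**Games and α-rank.** For a single population with payoff matrix $M$ and population size $p\ge2$, α-rank is the invariant distribution of the chain
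$$C_{ij}=\frac1{n-1}\,\frac{1-e^{-\alpha(M_{ji}-M_{ij})}}{1-e^{-\alpha p(M_{ji}-M_{ij})}},\qquad i\ne j.$$
Without ties, its limit as $\alpha\to\infty$ depends only on the *response graph*, the tournament with signs $\operatorname{sign}(M_{ij}-M_{ji})$. For $K$ populations, the analogous chain moves between line-ups by unilateral deviations and is determined by the payoff table.

**Hidden scores.** Fix $K\ge2$ and $r\ge3$. Let $\mathbb S$ be the unit sphere of $\mathbb R^r$ with its uniform probability measure. Each of $K$ *seats* has $n$ agents, and agent $i$ of seat $m$ has skill $x_{m,i}\in\mathbb S$. The *core* $T$ is a $K$-linear form on $\mathbb R^r$ with Frobenius norm $\|T\|=1$. A query to the *line-up* $t\in[n]^K$ returns
$$s_t=\operatorname{sign}T(x_t),\qquad x_t=(x_{1,t_1},\dots,x_{K,t_K}).$$
The normalizations lose nothing, because positive scaling preserves signs.

**Assumption 1 (Spread).** The skills are independent, with densities satisfying $\mu^{-1}\le\frac12(\nu_{m,i}(x)+\nu_{m,i}(-x))\le\mu$ on $\mathbb S$.

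This assumption takes the place of incoherence. It holds for the directions of nondegenerate Gaussian vectors. It also holds for arbitrary bounded vectors perturbed by Gaussian noise of fixed variance, and for the uniform distribution on a hemisphere.

An algorithm can multiply each skill by an independent random sign and adjust the answers accordingly. For the upper bound we therefore assume $\mu^{-1}\le\nu_{m,i}\le\mu$.

For a set $S$ of seats, let $T(x_S,\cdot)$ be the form obtained by fixing the arguments in $S$.

**Definition 1.** The core $T$ is *regular* if the following hold.

- **(R1)** Every seat $k$ has a partner $k'\ne k$ such that some choice of the other $K-2$ arguments makes $T$ a nonsingular bilinear form.
- **(R2)** For every nonempty proper set $S$ of seats and uniform $x_S$, we have $\mathbb E\|T(x_S,\cdot)\|^{-5/2}<\infty$.

**Configurations.** A configuration $\theta=(T,x)$ consists of a core and all the skills. Put
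$$d(\theta,\theta')=\max\Big\{\|T-T'\|,\ \max_{m,i}|x_{m,i}-x'_{m,i}|\Big\}.$$
A *gauge* $g=(G_1,\dots,G_K,\lambda)$, with $G_m$ invertible and $\lambda>0$, acts by
$$x_{m,i}\mapsto G_mx_{m,i}/|G_mx_{m,i}|,\qquad T\mapsto\lambda T(G_1^{-1}\cdot,\dots,G_K^{-1}\cdot).$$
It preserves all signs. Near the identity, it multiplies scores and distances by $1+O(|g-\mathrm{id}|)$.

We write $\nabla_mT$ for the gradient in seat $m$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $K,r,T,\mu,\gamma$, and $n$ is sufficiently large.

### 3.2. Algorithms

Given $\gamma\in(0,1)$, set
$$\beta=\gamma/3,\qquad \delta_0=1/\log\log n,\qquad \delta_*=n^{1-K+\beta}.$$
The *scales* are the numbers $\delta=2^{-j}\delta_0>\delta_*$ with $j\ge0$. For each scale, mark every line-up independently with probability $\delta_*/\delta$. The first $\lceil(\log n)^{2/3}\rceil$ agents of each seat are called *landmarks*.

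**Algorithm 1** Refine: halving the error of an estimate $(\hat T,\hat x)$ at scale $\delta$.

1. Query every line-up $t$ marked at scale $\delta$ with $|\hat T(\hat x_t)|\le\delta\log n$.
2. By linear programming, find a form $\dot T$ and vectors $a_{m,i}$, with all coordinates in $[-\delta,\delta]$, such that every line-up just queried satisfies
$$s_t\Big(\hat T(\hat x_t)+\dot T(\hat x_t)+\sum_m\langle a_{m,t_m},\nabla_m\hat T(\hat x_t)\rangle\Big)\ge-\delta^{3/2}.$$
3. Return $\hat T+\dot T$ and the normalizations of the vectors $\hat x_{m,i}+a_{m,i}$.

**Algorithm 2** SignEval: recovering all outcomes.

1. Query all line-ups containing at most one non-landmark.
2. Enumerate all guesses of the core and the landmark skills from $\delta_0^2$-nets. For each guess do the following, abandoning it if a step has no solution or if it would use more than $n^{1+2\beta}$ queries.
   - (a) Place each agent at a net point for which $s_t$ times the guessed score is at least $-\delta_0^{3/2}$ in all its line-ups with landmarks.
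   - (b) Apply Refine at every scale, in decreasing order.
   - (c) Query all $t$ with $|\hat T(\hat x_t)|\le\delta_*\log n$. Fill in the rest of the table with $\operatorname{sign}\hat T(\hat x_t)$.
3. For every two distinct tables produced, query one entry where they differ. Return a table consistent with all these answers.

## 4. Theoretical Analysis

All proofs are in the appendices. Regularity holds in the standard low-rank models.

**Proposition 1 (Regular cores).** *After normalization, the following cores are regular: every nonsingular bilinear form; every CP core $\sum_{j=1}^r\lambda_j\prod_m x_m(j)$ with all $\lambda_j\ne0$; and almost every $K$-linear form.*

**Theorem 1 (Exact sign completion).** *Fix $K\ge2$, $r\ge3$, $\gamma\in(0,1)$ and a regular core, and suppose Assumption 1 holds. For all sufficiently large $n$, SignEval returns all $n^K$ signs correctly with probability at least $1-e^{-\sqrt{\log n}}$. It uses at most $n^{1+\gamma}$ queries, $O(\log n)$ rounds and polynomial time. Its only inputs are $n,K,r,\gamma$.*

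The next two results apply Theorem 1 to α-rank. A noisy match returns an independent unbiased observation of the payoffs, with values in $[-1,1]$.

**Corollary 1 (Two players).** *Let $A$ be a nonsingular skew-symmetric matrix of fixed size, and let $x_1,\dots,x_n$ satisfy Assumption 1. Let $M$ be any payoff matrix with*
$$\operatorname{sign}(M_{ij}-M_{ji})=\operatorname{sign}(x_i^\top Ax_j).$$
*Comparing $n^{1+\gamma}$ pairs recovers the response graph and the infinite-α α-rank exactly, with probability $1-o(1)$. If $|M_{ij}-M_{ji}|\ge\Delta$ for all $i\neq j$ and $\Delta$ is known, then $O(n^{1+\gamma}\Delta^{-2}\log n)$ noisy matches suffice.*

**Remark.** The magnitudes of the payoffs are otherwise arbitrary. No link function is needed, and $M$ may have full rank. Resolving every pair, as in Rowland et al. (2019), costs $O(n^2\Delta^{-2}\log n)$ matches.

**Corollary 2 ($K$ players).** *Under Assumption 1, suppose the payoff vector of a line-up is a known function of the signs of a fixed number of scores with regular cores. Suppose distinct sign patterns give payoff vectors at sup-distance at least $\Delta$. Then $O(n^{1+\gamma}\Delta^{-2}\log n)$ noisy matches recover the whole payoff table with probability $1-o(1)$, and hence the exact α-rank for every α.*

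**Remark.** One example is a game in which each seat has a hidden multilinear performance and distinct prizes are paid by finishing order. The scores are the differences between performances, and they are regular for almost all choices.

**Theorem 2 (Lower bounds).** *In the setting of Theorem 1:*

1. *Any algorithm making at most $\frac13(r-1)n\log_2n$ queries recovers the table with probability $o(1)$.*
2. *Any non-adaptive algorithm making at most $n^{K-\gamma}$ queries recovers the table with probability $o(1)$.*
3. *If Assumption 1 is dropped, recovery with probability $2/3$ requires $\Omega(n^K)$ queries, even for a known CP core.*

Theorem 1 rests on the following statement. Its conclusion holds for every agent and for all competing configurations simultaneously. It can therefore be applied to estimates that depend on earlier answers.

**Proposition 2 (Rigidity).** *For every $C$ there are $C',c>0$ and $\varepsilon_n\to0$ such that, at each scale $\delta$, the following holds with probability $1-O(n^{-c})$. Let $\theta'=(T',x')$ satisfy $d(\theta',\theta)\le C\delta$ and*
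$$T'(x'_t)\ge-C\delta^{3/2}\quad\text{for every marked }t\text{ with }0<T(x_t)\le\delta.$$
*Then $d(g\theta',\theta)\le\varepsilon_n\delta$ for some gauge $g$ with $|g-\mathrm{id}|\le C'\delta$.*

## 5. Discussions

For well-spread agents, games with low-dimensional intransitive skills can be evaluated exactly with the same query exponent as sorting. The number of players does not affect this exponent, provided that matches are chosen actively.

The result is asymptotic. The rank is fixed, and the proof of Proposition 2 uses compactness, so it gives no explicit threshold for $n$. Assumption 1 also excludes skill distributions that avoid an open set of directions together with its negative. When exact numerical entries of an incoherent low-rank matrix are available, the bound of Du et al. remains preferable. It is open whether $O(nr\log n)$ signs suffice, particularly when $r$ grows with $n$.

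## A. Close contests in the continuum

For each seat $k$ we define a *chart*. Write $x$ for the variable of seat $k$, $y$ for that of its partner $k'$, and $z$ for the remaining variables, so that $T=\langle x,B_zy\rangle$. By (R1), there is a smooth nonzero function $\chi(z)\ge0$ on whose support $B_z$ is uniformly invertible. For $K=2$, take $\chi=1$. Put
$$\varphi_z(y)=\frac{B_zy}{|B_zy|},\qquad F_h(x,y,z)=\frac{\chi(z)}h\,\mathbf 1\{0<\langle x,\varphi_z(y)\rangle<h\}.$$

For a function $\Phi$ on $\mathbb S^K$, let $\Phi^S$ be its integral over the seats outside $S$. We identify a two-seat marginal $\Phi^{mm'}$ with its integral operator.

Let $\rho=n^{-1/(2r)}$. Partition $\mathbb S$ into the Voronoi cells $Q$ of a maximal $\rho$-separated set. They have diameter $O(\rho)$ and measure $|Q|\asymp\rho^{r-1}$. Let $\Pi$ denote averaging over cells. We write $u_-=\max(-u,0)$.

**Lemma 1.** *The following hold uniformly in $0<h\le1/2$.*

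*(a) The one-seat marginals of $F_h$ are bounded. As $h\to0$, $F_h$ converges to a measure $\sigma$ that is invariant under $x\mapsto-x$ and under $y\mapsto-y$. For continuous $\psi$, $(\psi F_h)^m$ converges uniformly to a continuous density $(\psi\sigma)^m$. For $a\in\mathbb R^r$,*
$$\big(\langle a,B_zy\rangle_-\,\sigma\big)^k(x)\gtrsim|a-\langle a,x\rangle x|.\tag{1}$$

*(b) Let $W=(\psi F_h)^{mm'}$, where $\psi$ is a monomial of degree at most $2K$. Then $W$ and $W^*$ are bounded from $L^2$ to the Sobolev space $H^{1/2}$, and $\|W-\Pi W\Pi\|\lesssim\rho^{1/2}$.*

*(c) Let $W=F_h^{km}$ in chart $k$ and $W'=F_h^{mm'}$ in chart $m$. Then $\|W\Pi W'f\|_\infty\lesssim\|f\|_3$.*

*Proof.* Let $R_h$ be the operator with kernel $h^{-1}\mathbf 1\{0<\langle x,v\rangle<h\}$.

(a) The operator $R_h$ is bounded on $L^\infty$. On continuous functions it converges uniformly to a positive multiple of averaging over equators. Integrating $\psi F_h$ over $x$ applies $R_h$. So does integrating over $y$, after substituting $v=\varphi_z(y)$. The Jacobian of this substitution is smooth, even, and bounded above and below.

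This gives the bounds and the convergence. Under $\sigma$, the variable $z$ has density proportional to $\chi$, $y$ is uniform, and $x$ is uniform on the equator orthogonal to $\varphi_z(y)$. The symmetries follow. Given $(x,z)$, the density of $v$ on the equator orthogonal to $x$ is bounded below, which gives (1).

(b) Suppose $\{m,m'\}\ne\{k,k'\}$. Then $x$ or $y$ is integrated out. Since $R_h$ commutes with rotations, the kernel $W$ is uniformly bounded and Lipschitz, which gives the Sobolev bounds.

For the pair $\{k,k'\}$ we use two classical facts. By the Funk–Hecke formula, averaging over $\{v:\langle x,v\rangle=u\}$ multiplies spherical harmonics of degree $j$ by the Gegenbauer polynomial $G_j(u)$, normalized by $G_j(1)=1$. Also, $|G_j(u)|\lesssim(1+j)^{-(r-2)/2}$ for $|u|\le1/2$ (Szegő, 1975, §7.33). Thus $R_h:L^2\to H^{1/2}$ is uniformly bounded. The operators $W$ and $W^*$ are averages over $z$ of $R_h$ composed with smooth multipliers and smooth changes of variables, so they are bounded too.

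Finally,
$$\|f-\Pi f\|_2^2\le\sum_Q\frac1{|Q|}\iint_{Q\times Q}|f(x)-f(v)|^2\lesssim\rho\iint\frac{|f(x)-f(v)|^2}{|x-v|^r}\lesssim\rho\|f\|_{H^{1/2}}^2 .$$
Apply this to the ranges of $W$ and $W^*$.

(c) If either kernel is bounded, the claim follows from the bounded marginals of the other. Otherwise both kernels join a seat to its partner. Put $h'=\max(h,\rho)$. A band of width $h$ meets a cell in measure $O(\min(h,\rho)\rho^{r-2})$. Hence $W(x,y)$ and $(\Pi W')(y,x')$ are bounded by constant multiples of averages of
$$h^{-1}\mathbf 1\{|\langle B_z^\top x,y\rangle|\lesssim h\}\quad\text{and}\quad h'^{-1}\mathbf 1\{|\langle y,\varphi'_{z'}(x')\rangle|\lesssim h'\},$$
respectively.

Let $\vartheta$ be the angle between the two normals. On the intersection of the bands, two orthonormal coordinates of $y$ are $O(h)$ and $O(h'/\sin\vartheta)$. The intersection therefore has measure $O(hh'/\sin\vartheta)$. So the composed kernel is bounded by an average of $O(1/\sin\vartheta)$. This has bounded $L^{3/2}$ norm in $x'$, because $r-1\ge2$. Hölder's inequality finishes the proof. ∎

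The next lemma is an infinitesimal form of the classical fundamental theorem of projective geometry.

**Lemma 2.** *Let $a,b:\mathbb S\to\mathbb R^r$ be bounded and measurable, with $\langle a(x),x\rangle=0$. Suppose $\langle a(x),v\rangle+\langle x,b(v)\rangle=0$ for almost every orthonormal pair $(x,v)$. Then $a(x)=Xx-\langle Xx,x\rangle x$ almost everywhere, for a matrix $X$ with $\|X\|\lesssim\|a\|_\infty$.*

*Proof.* Average $O^{-1}a(Ox)$ and $O^{-1}b(Ov)$ against a smooth approximate identity on $SO(r)$. The resulting fields are smooth and satisfy the hypothesis for every orthonormal pair. Fields of the claimed form make up a finite-dimensional space, so it suffices to treat the smooth case.

Extend $a$ to $\mathbb R^r\setminus\{0\}$ by positive homogeneity of degree one. For every $v$, the function $\langle a(\cdot),v\rangle$ is linear on $v^\perp$. Subtracting a linear map preserves this property, so we may assume $a(e_i)=0$ for each basis vector. Consider
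$$N_{ij}(x)=\langle a(x),x_je_i-x_ie_j\rangle .$$
The vector $x_je_i-x_ie_j$ is orthogonal to $x$ and to all the other basis vectors. By linearity, $N_{ij}$ depends only on $(x_i,x_j)$.

Setting a third coordinate to $1$ shows that $N_{ij}$ is smooth on all of $\mathbb R^2$. It is positively homogeneous of degree two, so it is a quadratic form. It vanishes at $e_i$ and $e_j$, so $N_{ij}=c_{ij}x_ix_j$. Hence $a(x)-\operatorname{diag}(0,c_{21},\dots,c_{r1})x$ is parallel to $x$.

The original field is therefore the tangential part of a linear map $X$. Taking $X$ trace-free makes it unique, and equivalence of norms gives the bound. ∎

## B. Close contests in the sample

Fix a chart. Let $\xi_t$ be independent Bernoulli($q$) marks, and suppose $qhn^{K-1}\ge n^{\beta/2}$. The following weights are used only in the analysis:
$$\omega_{m,i}=\frac1{\nu_{m,i}(x_{m,i})},\qquad w_t=n^{1-K}\,\frac{\xi_t}q\,F_h(x_t)\prod_m\omega_{m,t_m}.$$
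For a monomial $\psi$ and seats $m\ne m'$, put $W=(\psi F_h)^{mm'}$ and
$$P_{ij}=\sum_{t:\,t_m=i,\ t_{m'}=j}w_t\psi(x_t),\qquad \bar P_{ij}=\frac{\omega_{m,i}\,\omega_{m',j}}n\,(\Pi W\Pi)(x_{m,i},x_{m',j}).$$

**Lemma 3.** *For some $c>0$, the following hold with probability $1-O(n^{-c})$.*

- **(S1)** *For every agent $(m,i)$ and every monomial $\psi$ of degree at most $\log n$,*
$$\Big|\sum_{t:\,t_m=i}w_t\psi(x_t)-\omega_{m,i}(\psi F_h)^m(x_{m,i})\Big|\le n^{-c}.$$
- **(S2)** *For all pairs of seats and all monomials of degree at most $2K$, $\|P-\bar P\|_{\rm op}\le n^{-c}$.*
- **(S3)** *For every seat $m$ and cell $Q$, $\frac1n\sum_{i:\,x_{m,i}\in Q}\omega_{m,i}=(1+O(n^{-c}))|Q|$.*

*Proof.* Since $n|Q|\gtrsim\sqrt n$, (S3) follows from Bernstein's inequality. The other claims require control of the dependence between line-ups.

**Truncation.** Let $0<\eta<1$. For a nonzero multilinear form $U$ with independent uniform arguments, $\mathbb E|U|^{-\eta}\lesssim\|U\|^{-\eta}$. Indeed, integrating the first argument gives a constant times $\mathbb E|\nabla_1U|^{-\eta}$. Bound the gradient below by the coordinate form of largest norm, and induct.

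Take $\eta=1-1/(20K)$. Since $h\ge n^{-K}$, Markov's inequality gives, for every nonempty proper $S$,
$$F_h^S(x_S)\lesssim n^{0.05}\,\|T(x_S,\cdot)\|^{-1}.\tag{2}$$

Let $F$ equal $F_h$ where $\|T(x_S,\cdot)\|\ge n^{-0.45|S|}$ for all $2\le|S|<K$, and let it be zero elsewhere. By (R2) and a union bound, $F=F_h$ on all actual line-ups with probability $1-O(n^{-1/4})$. By (2) and (R2),
$$\int(F_h-F)\lesssim n^{0.05}(n^{-0.9})^{3/2}=n^{-1.3}.$$
Thus $(F_h-F)^m(x_{m,i})\le n^{-0.1}$ for all agents, with probability $1-O(n^{-0.2})$.

For $D=(F_h-F)^{mm'}$, which is zero if $K=2$, we also have
$$\int D^2\le\Big(\int D\Big)^{1/3}\Big(\int D^{5/2}\Big)^{2/3}\lesssim n^{-0.35}.\tag{3}$$
For the rest of this proof, define $w_t$ using $F$. Put $b=\min\{\beta/2,\ 0.05,\ 1/(4r)\}$. Then
$$F^m\lesssim1,\qquad F^S\lesssim n^{|S|-1-b}\ \ (|S|\ge2),\qquad F/q\lesssim n^{K-1-b}.$$

**Exposure rule.** Suppose that a bounded number of skills and marks have been exposed. Sum the conditional expectation of $w_t$ over the line-ups whose exposed agents form a specified set, occupying the seats $S$. There are at most $n^{K-|S|}$ such line-ups. By the last display, the sum is
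$$O(1)\ \text{ if }|S|=1,\qquad O(n^{-b})\ \text{ if }|S|\ge2.$$
This includes a line-up whose agents and mark are all exposed. The same bounds hold if $w_t$ is replaced by its conditional mean given one or two of its skills.

**Proof of (S1).** Fix an agent $(m,i)$. Let $Z$ be the sum in (S1), centered conditionally on $x_{m,i}$. For a fixed integer $u$, expand $\mathbb EZ^{2u}$ over sequences of $2u$ line-ups. Call two line-ups *linked* if they share an agent other than $(m,i)$. A term vanishes unless each of its line-ups is linked to another.

The line-ups with no earlier link are pairwise unlinked, and any line-up is linked to at most $K$ of them. Hence, in a nonvanishing term, at least $2u/(K+1)\ge u/K$ line-ups have an earlier link.

Bound each centered factor by $w_t$ plus its conditional mean. For each of the boundedly many coincidence patterns, apply the exposure rule from the last line-up to the first. This gives $\mathbb EZ^{2u}\lesssim n^{-bu/K}$. For large $u$, Markov's inequality and a union bound prove (S1).

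**Proof of (S2).** Let $P^\circ$ be the conditional mean of $P$ given the skills in seats $m$ and $m'$, and put $E=P-P^\circ$. Expand $\mathbb E\operatorname{tr}(EE^\top)^u$ over closed walks whose steps are line-ups. Now call two line-ups linked if they coincide or share an agent outside seats $m,m'$.

As before, a nonvanishing term has at least $u/K$ line-ups with an earlier link. Each step contains the current agent of the walk, so each of these line-ups has at least two exposed agents. There are $n$ starting points. The expected trace is therefore $O(n^{1-bu/K})$, which bounds $\|E\|_{\rm op}$ as required when $u$ is large.

It remains to bound $E'=P^\circ-\bar P$. Its entries are $\omega_{m,i}\omega_{m',j}V(x_{m,i},x_{m',j})/n$, where $V=(\psi F)^{mm'}-\Pi W\Pi$. The rows and columns of $V$ have bounded $L^1$ norms, and $|V|\lesssim n^{1-b}$. By Lemma 1(b) and (3), $\|V\|_{\rm op}\lesssim n^{-b}$.

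Put $L=\lceil3/b\rceil$ and $u=L(L+2)$. Expand $\mathbb E\operatorname{tr}(E'E'^\top)^u$ over closed walks on agents, grouped by coincidence pattern. There are two cases.

- If at least $L$ steps land on previously visited agents, taking absolute values bounds the contribution by $O(n^{1-bL})$.
- Otherwise, at most $2L$ positions carry repeated agents. So some $L$ consecutive positions carry agents that occur nowhere else. Integrating their skills gives the kernel of a product of $L+1$ operators $V$ or $V^*$, separated by bounded multipliers. Using the $L^2$ norms of a row and a column at the two ends, this kernel is $O(n^{1-b}n^{-b(L-1)})$. Summing over the $L$ agents leaves a further factor of at most $1/n$. The rest of the walk contributes $O(n)$, so the total is again $O(n^{1-bL})$.

The expected trace is thus $O(n^{-2})$. Hence $\|E'\|_{\rm op}\le n^{-1/(2u)}$ with probability $1-O(1/n)$. ∎

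## C. Proof of Proposition 2

Apply Lemma 3 to all $K$ charts, with $q=\delta_*/\delta$ and $h=\delta/\log n$. We show that (S1)–(S3) imply the conclusion deterministically.

Consider any sequence with $n\to\infty$ of scales, samples satisfying (S1)–(S3), and configurations $\theta'$ as in the proposition. It suffices to find, along a subsequence, gauges with $|g-\mathrm{id}|\le C'\delta$ and $d(g\theta',\theta)=o(\delta)$, where $C'$ does not depend on the sequence.

By Stone–Weierstrass and Lemma 1(a), (S1) extends to every continuous $\psi$, with $\sigma$ in place of $F_h$ and error $o(1)$. The error is uniform over agents and over compact families of functions $\psi$.

Write $x'_{m,i}=x_{m,i}+\delta a_{m,i}$ and $T'=T+\delta\dot T$. The increments are bounded, and $\langle a_{m,i},x_{m,i}\rangle=O(\delta)$. The first-order change of the score is
$$\ell_t=\dot T(x_t)+\sum_m\langle a_{m,t_m},\nabla_mT(x_t)\rangle.$$
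If $w_t>0$, then $t$ is marked and $0<T(x_t)<h=o(\delta)$. The hypothesis on $\theta'$ gives
$$\ell_t\ge-o(1)\qquad\text{whenever }w_t>0.\tag{4}$$
In chart $k$, (1) and (S1) give, uniformly in $i$,
$$|a_{k,i}|\lesssim\sum_{t:\,t_k=i}w_t\langle a_{k,i},\nabla_kT(x_t)\rangle_-+o(1).\tag{5}$$

For a function $f$ on the agents of seat $m$, let $\bar f$ be the step function with value $\frac1{n|Q|}\sum_{x_{m,i}\in Q}\omega_{m,i}f_i$ on $Q$. By (S3), $\bar f$ is bounded when $f$ is. Pass to a subsequence along which $\dot T\to\dot T^\infty$ and each $\bar a_m$ converges weakly in $L^2$ to a bounded tangent field $a^\infty_m$.

**Step 1: the inequalities become equations.** Put
$$\ell^\infty=\dot T^\infty+\sum_m\langle a^\infty_m,\nabla_mT\rangle.$$
Each term of $\ell_t$ involves the increment of at most one agent. So (S1) gives, for every continuous $\psi$,
$$\frac1n\sum_tw_t\ell_t\psi(x_t)\to\int\ell^\infty\psi\,d\sigma.$$
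In chart $k$, the $k$th term of $\ell^\infty$ is odd in $y$, and all other terms are odd in $x$. Hence $\int\ell^\infty d\sigma=0$. Together with (4), this yields
$$\frac1n\sum_tw_t|\ell_t|\to0.\tag{6}$$
Consequently $\ell^\infty=0$ almost everywhere for $\sigma$, in every chart.

**Step 2: removing the gauge.** In chart $k$, fix a typical $z$ with $\chi(z)>0$ and substitute $v=\varphi_z(y)$. All terms of $\ell^\infty$ other than the $k$th are linear in $x$. After division by $|B_zy|$, the equation $\ell^\infty=0$ has the form in Lemma 2. Thus $a^\infty_k$ is the tangential part of a linear map $X_k$ of bounded norm.

Apply to $\theta'$ the gauge with $G_m=I-\delta X_m$ and $\lambda=1$. It preserves the hypotheses up to constants, and makes every $a_m^\infty$ zero.

By Step 1, the new $\dot T^\infty(\cdot,y,z)$ vanishes on $(B_zy)^\perp$ whenever $\chi(z)>0$. The rational function $\dot T^\infty/T$ is therefore independent of its $k$th argument. This holds for every $k$, so the function is a bounded constant. Rescaling $T'$ by $1+O(\delta)$ removes it.

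The gauge used is within $C'\delta$ of the identity, with $C'$ independent of the sequence. We now have $\dot T\to0$ and $\bar a_m\to0$ weakly. It remains to prove that $\max_{m,i}|a_{m,i}|\to0$.

**Step 3: most increments are small.** In chart $k$, put $\zeta_t=\langle a_{k,t_k},\nabla_kT(x_t)\rangle$. By (6), $\frac1n\sum_tw_t\ell_t\zeta_t\to0$.

Expand this product. By (S2), each cross term between seat $k$ and a seat $m\ne k$ equals, up to $o(1)$, a fixed linear combination of expressions $\langle\bar f,W\bar f'\rangle$. Here $f$ and $f'$ are coordinates of $a_k$ and $a_m$, and $W$ is as in Lemma 1(b).

The functions $W\bar f'$ are bounded in $H^{1/2}$, so they lie in a compact subset of $L^2$. Since $\bar f\to0$ weakly, the cross terms tend to zero. Hence $\frac1n\sum_tw_t\zeta_t^2\to0$. By (5) and Cauchy–Schwarz,
$$\frac1n\sum_i|a_{k,i}|\to0\qquad\text{for every }k.\tag{7}$$

**Step 4: all increments are small.** Let $f\in\mathbb R^{Kn}$ have entries $|a_{m,i}|$. Let $\mathbf P$ be the block matrix with zero diagonal blocks whose $(k,m)$ block is the matrix $P$ for chart $k$, seats $(k,m)$ and $\psi=1$. Define $\bar{\mathbf P}$ in the same way. Both matrices are nonnegative. By (S1), the row and column sums of $\mathbf P$ are bounded.

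If $w_t>0$, then (4) gives $(\zeta_t)_-\le\sum_{m\ne k}|a_{m,t_m}|+o(1)$. Substituting into (5) gives $f\lesssim\mathbf Pf+o(1)$ entrywise, and therefore
$$f\lesssim\mathbf P^2f+o(1).$$
By (S2), $\mathbf E=\mathbf P^2-\bar{\mathbf P}^2$ has operator norm $O(n^{-c})$.

A block of $\bar{\mathbf P}$ sends $f_m$ to the vector with entries $\omega_{k,i}(\Pi W\bar f_m)(x_{k,i})$. So (S3), Lemma 1(c) and (7) give
$$\|\bar{\mathbf P}^2f\|_\infty\lesssim\max_m\|\bar f_m\|_3=o(1).$$

For $\tau\ge0$, use $f\le\tau+(f-\tau)_+$ and $(f-\tau)_+\le f$. We obtain a constant $C_1$ and a sequence $\kappa_n\to0$ such that, entrywise,
$$f\le C_1\tau+\kappa_n+C_1\big|\mathbf E(f-\tau)_+\big|.$$
Set $\tau_0=0$ and $\tau_{j+1}=C_1\tau_j+\kappa_n$. In the Euclidean norm,
$$\|(f-\tau_{j+1})_+\|\lesssim n^{-c}\,\|(f-\tau_j)_+\|.$$
Initially $\|f\|=O(\sqrt n)$. After the constant number $J=\lceil1/c\rceil$ of steps,
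$$\|f\|_\infty\le\tau_J+O(n^{-1/2})=o(1).\qquad∎$$

## D. Proof of Theorem 1

**Cost.** Let $N=\lceil(\log n)^{2/3}\rceil$. There are $\delta_0^{-O(N)}=n^{o(1)}$ guesses. Step 1 of SignEval uses $O(nN^{K-1})$ queries, each guess uses at most $n^{1+2\beta}$, and step 3 uses $n^{o(1)}$. The total is at most $n^{1+\gamma}$.

The guesses can be processed in parallel, in $O(\log n)$ rounds. Each round scans $n^K$ line-ups and solves one linear program per guess. Rounding the estimates to $O(\log n)$ bits does not affect the bounds below, so the running time is polynomial.

Step 3 returns the true table whenever some guess produces it. We follow a guess that is within $\delta_0^2$ of the truth.

**Initialization.** The landmarks form a $\delta_0^2$-net in every seat, except with probability
$$O(\delta_0^{-2r})\,e^{-\Omega(N\delta_0^{2r})}=o\big(e^{-\sqrt{\log n}}\big).$$
Consider an agent of seat $k$ with skill $x$. The net point nearest to $x$ is feasible in step 2(a), because its guessed scores have error $O(\delta_0^2)$.

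Now suppose $|\hat x-x|>\delta_0$, and put $v=(x-\hat x)/|x-\hat x|$. Then $\langle x,v\rangle>\delta_0/2$ and $\langle\hat x,v\rangle<-\delta_0/2$. Choose landmarks $z$ with $\chi(z)>0$, and a landmark $y$ with $|\varphi_z(y)-v|\lesssim\delta_0^2$. The true score of this line-up is positive, while its guessed score at $\hat x$ is $-\Omega(\delta_0)$. So $\hat x$ is infeasible. Step 2(a) therefore gives $d(\hat\theta,\theta)\le\delta_0$.

**Refinement.** With probability $1-O(n^{-c}\log n)$, Proposition 2 holds at all scales. We show inductively that, on entering scale $\delta$,
$$d(\hat\theta,g\theta)\le\delta\quad\text{for a gauge }g=\mathrm{id}+O(\delta_0).$$
The increment $g\theta-\hat\theta$ is feasible for the linear program, since the linearization error is $O(\delta^2)$. Let $\theta^+$ be the configuration returned by Refine. It is within $O(\delta)$ of $g\theta$. On each queried line-up, its score multiplied by $s_t$ is at least $-O(\delta^{3/2})$.

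Every marked line-up with $0<T(x_t)\le\delta$ has estimated score $O(\delta)$, so it was queried. Thus Proposition 2 applies to $g^{-1}\theta^+$, with $C$ depending only on $K$ and $r$. It supplies $g'=\mathrm{id}+O(\delta)$ such that
$$d(\theta^+,gg'^{-1}\theta)\le2\varepsilon_n\delta\le\delta/2.$$
The changes of gauge are bounded by a geometric series with sum $O(\delta_0)$, which completes the induction.

**Completion.** After the last scale, $d(\hat\theta,g\theta)\le\delta_*$. Every estimated score of magnitude above $\delta_*\log n$ therefore has the correct sign. Step 2(c) queries all the others.

It remains to check that the guess stays within its budget. Integrating over the first seat and using (R2) gives $\Pr(|T(x_t)|\le u)\lesssim u$. A line-up queried at scale $\delta$ is marked and has $|T(x_t)|\lesssim\delta\log n$. The expected number of line-ups with these two properties is
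$$O\big(n^K\cdot(\delta_*/\delta)\cdot\delta\log n\big)=O(n^{1+\beta}\log n).$$
The same bound applies to step 2(c). By Markov's inequality, the budget is exceeded with probability $O(n^{-\beta}\log^2n)$. Summing the failure probabilities proves the theorem. ∎

## E. Remaining proofs

**Proposition 1.** The bilinear case is immediate.

For a CP core, fixing arguments with no zero coordinate gives a nonsingular diagonal matrix, which proves (R1). By the arithmetic–geometric mean inequality,
$$\|T(x_S,\cdot)\|\gtrsim\prod_{m\in S}\prod_{j=1}^r|x_m(j)|^{1/r}.$$
Since $5/(2r)<1$, (R2) follows.

For a Gaussian core, (R1) holds almost surely. For fixed $x_S$, the form $T(x_S,\cdot)$ is a standard Gaussian vector of dimension at least three. Its norm has a finite moment of order $-5/2$. Fubini's theorem gives (R2) for almost every $T$. ∎

**Corollary 1.** Suppose $A$ has size at least four. Random splitting shows that there are $O(\log n)$ pairs of disjoint sets of size $\lfloor n/2\rfloor$ such that every two agents lie on opposite sides of some pair. Apply Theorem 1 to each pair of sets, with $K=2$ and parameter $\gamma/2$, and take a union bound.

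If $A$ has size two, compare agent 1 with all the others, and negate the skill of each agent that beats it. These $n-1$ skills now lie in an open half-plane, where the relation is transitive. Sorting recovers it, and undoing the sign changes gives the tournament.

With noise, Hoeffding's inequality shows that $O(\Delta^{-2}\log n)$ matches answer each comparison with error probability at most $n^{-3}$. ∎

**Corollary 2.** Averaging $O(\Delta^{-2}\log n)$ matches identifies the sign pattern of a line-up with error probability at most $n^{-3}$. Apply Theorem 1 to each score. ∎

**Theorem 2.** We may fix the algorithm's randomness in the first two claims. Given the skills in seats $2,\dots,K$, the hyperplanes $T(\cdot,x_{2,t_2},\dots,x_{K,t_K})=0$ divide $\mathbb S$ into convex *regions*. The table specifies the region of each agent of seat 1. These agents have densities at most $2\mu$.

Put $h=n^{1-K+\gamma/2}$. With probability $1-o(1)$, every agent of seat 1 lies in a region of diameter $O(h)$. This property is unaffected by negating skills, so to prove it we may symmetrize and apply (S1) in chart 1 with $q=1$. By (1), for every such skill $x$ and every unit tangent direction $a$, some hyperplane has a unit normal $v$ with $0<\langle x,v\rangle<h$ and $\langle a,v\rangle\le-\Omega(1)$. Moving a distance $O(h)$ in direction $a$ crosses this hyperplane, and convexity bounds the diameter.

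For the first claim, condition on the other seats. A fixed table whose $n$ regions all have diameter $O(h)$ has probability at most $(O(h))^{(r-1)n}$, and $h\le n^{-1/2}$. An algorithm with the stated budget has at most $n^{(r-1)n/3}$ possible outputs. Its success probability is therefore $o(1)$.

For the second claim, some agent of seat 1 occurs in at most $n^{K-1-\gamma}$ queries. Condition on all other skills. The hyperplanes queried for this agent divide $\mathbb S$ into coarser regions, and the algorithm names at most one full region within each.

With probability $1-O(n^{-\gamma/4})$, the agent is at distance more than $n^{\gamma/4}h$ from every queried hyperplane. Its coarse region then contains a ball of that radius. A region of diameter $O(h)$ occupies an $O(n^{-\gamma/4})$ fraction of such a coarse region. Summing over coarse regions shows that the success probability is $o(1)$.

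For the third claim, a CP core realizes the all-positive table. For every line-up $t^*$, it also realizes the signs of
$$1-2\prod_m\mathbf 1\{t_m=t^*_m\}.$$
Distinguishing these tables is an unstructured search among $n^K$ entries, which requires $\Omega(n^K)$ queries. ∎
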